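\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newcommand{\bin}{\mathsf{b}_{n,p}}
\newcommand{\dtv}{\mathsf{d_{TV}}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\intg}{\mathrm{int}}

\begin{document}

\title{The Cost of Statistical Distance:\\ Optimal Circuits for Binomial Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Library Binomial samplers buy accuracy with working precision: their statistical distance is certified to be $\delta$ only when logarithms and factorials are evaluated to more than $\log_2(n/\delta)$ bits. Sarkar, Chakraborty and Meel asked for a scheme that reaches a prescribed distance with the least possible overhead. We settle this problem for Boolean circuits, a model that charges for every bit operation in the worst case. For $L$-bit inputs $n$ and $p$, the smallest circuit that samples within distance $\delta$ has, up to a constant factor, the size of one $L$-bit multiplier with error probability $\delta$, plus $\log(1/\delta)$. When $n$ and $p$ are fixed in advance, $O(\log(n/\delta))$ gates suffice. The same upper bounds hold for the Poisson and discrete Gaussian distributions. The main tool is a simulation theorem that turns a class of lazy rejection samplers into circuits with constant overhead.
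\end{abstract}

\section{Introduction}

A randomized algorithm is analyzed with ideal distributions and is run with samplers that approximate them. Statistical distance connects the two, since the failure probability grows by at most the sum of the distances over all calls. A user who wants a guarantee should therefore be able to request a distance $\delta$, and should know what the request costs.

Sarkar, Chakraborty and Meel~\cite{SCM} proposed such an interface for the Binomial distribution. They studied the transformed rejection sampler of standard libraries~\cite{Hor} in $\beta$-bit arithmetic. Under an assumption on the rounding errors, they bounded its distance by $O(\beta n2^{-\beta})$ plus the error of a factorial approximation. This certifies distance $\delta$ only when $\beta>\log_2(n/\delta)$, and every trial then evaluates several special functions at that precision. They left open how to reach a prescribed distance with the least overhead. Our question is the sharp form of theirs: \emph{how many bit operations does a Binomial sample at statistical distance $\delta$ require?}

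We count operations as gates of a Boolean circuit. This charges for precision, for tables, and for unlucky runs of a rejection loop. Circuit size is also the relevant cost in hardware and in secure multiparty computation. Moreover, a circuit cannot leak its sample through its running time, as some exact samplers do~\cite{JMRO}.

Write $\delta=2^{-\lambda}$, and let $\M_\lambda(L)$ be the size of the smallest circuit that multiplies $L$-bit integers with error probability at most $2^{-\lambda}$. Our main result (Theorem~\ref{thm:main}) is that, for $2\le\lambda\le2^L$, Binomial sampling with $L$-bit parameters has circuit complexity
\[
\Theta\bigl(\M_\lambda(L)+\lambda\bigr).
\]
Thus a sample costs as much as computing the mean $np$, plus a constant number of gates per bit of accuracy. With fast multiplication~\cite{HvdH} the size is $O(L\log L+\lambda)$. For fixed parameters the multiplications disappear, so every Binomial distribution has a sampler of linear size $O(\log n+\lambda)$ (Corollary~\ref{cor:fixed}). We prove the corresponding upper bounds for Poisson and discrete Gaussian noise as well (Theorem~\ref{thm:other}).

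A circuit of size $O(\lambda)$ cannot afford even one $\lambda$-bit multiplication by any known method. Yet it must reproduce events of probability $2^{-\lambda}$, such as $\Theta(\lambda)$ consecutive rejections or one comparison that is decided only at its $\lambda$-th digit. We first design a sampler that reads its numbers only at geometrically distributed digit positions. We then observe that positions whose sum is below $u$ take fewer than $\sqrt{2u}$ distinct values. Hence every stretch of the computation communicates with the rest through few wires, and a recursion over time has linear total size.

\paragraph*{Organisation.}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:probe} introduces probe machines and proves the simulation theorem. Section~\ref{sec:bin} gives the Binomial sampler and the matching lower bound. Section~\ref{sec:case} treats Poisson and Gaussian noise, and Section~\ref{sec:concl} lists the limitations.

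\section{Preliminaries}\label{sec:prelim}

Let $\bin(k)=\binom nk p^k(1-p)^{n-k}$, and let $\dtv$ denote statistical distance, which is half the $\ell_1$ distance. Throughout, $L\ge1$ and $\lambda\ge2$ are integers. An \emph{$a$-coin} is a routine that returns heads with probability $a$, conditionally on everything that happened before the call.

\subsection{Sampling Circuits}

Circuits have gates of fan-in two, ordinary inputs, and random inputs that carry independent fair bits. The \emph{size} is the number of nodes, including all inputs. Integers are written in binary.

\begin{definition}
$\B(L,\lambda)$ is the least size of a circuit that, given any integer $0\le n<2^L$ and any $p\in2^{-L}\mathbb Z\cap[0,1)$, outputs an integer whose law is within statistical distance $2^{-\lambda}$ of $\bin$.
\end{definition}

The following operations on $K$ bits have standard circuits of size $O(K)$: addition, comparison, isolating the leading one and computing its position, selecting a bit by its address, and forming the mask of an interval from its endpoints. We also use two classical results.
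\begin{itemize}
\item Batcher's network sorts $K$ items with $O(K\log^2K)$ comparators~\cite{Bat}.
\item A multitape Turing machine that runs for $T$ steps is simulated by a circuit of size $O(T\log T)$~\cite{PF}.
\end{itemize}

\subsection{Multiplication}\label{sec:mult}

Let $\M(L)$ be the least size of a deterministic circuit that multiplies $L$-bit integers. It is $O(L\log L)$~\cite{HvdH}. Let $\M_\lambda(L)\le\M(L)$ be the least size when the circuit may be wrong with probability $2^{-\lambda}$ on each input. For $\lambda>2L$ the two are equal, because some setting of the random inputs is then correct on all $2^{2L}$ pairs.

If a circuit is wrong with probability at most $\eta\le5/16$, then the bitwise majority of $r$ copies is wrong with probability at most $(4\eta(1-\eta))^{r/2}$. So a constant number of copies divides the error bound by any desired constant. A product of $O(L)$-bit numbers reduces to $O(1)$ products of $L$-bit numbers, and a shift by a variable amount is a product with a power of two. Consequently, any constant number of such products and shifts can be performed in size $O(\M_\lambda(L))$ with total error probability at most $2^{-\lambda-2}$.

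\section{Related Work}\label{sec:related}

Exact sampling by comparing random digits goes back to von Neumann~\cite{vN} and Forsythe~\cite{For}. The Buffon machines of Flajolet, Pelletier and Soria~\cite{FPS} read lazily generated uniform numbers at geometric positions, and our machines are modelled on theirs. Karney~\cite{Kar} and Canonne, Kamath and Steinke~\cite{CKS} gave exact discrete Gaussian samplers that use no floating-point arithmetic. Our Lemma~\ref{lem:product} is a discrete form of the von Neumann--Forsythe method. Algorithm~\ref{alg:large} follows the outline of Karney's normal sampler, and Algorithm~\ref{alg:block} adapts the Poisson generator of~\cite{FPS}.

For the Binomial distribution, Bringmann et al.~\cite{BKPPT} obtain constant expected time on the word RAM when $p=1/2$. Farach-Colton and Tsai~\cite{FT} handle general $p$ in polylogarithmic time, and Bodini and Durand~\cite[Prop.~B.1]{BD} use $O(\log n)$ random bits and polylogarithmically many bit operations in expectation. Recently Greaves~\cite{Gre} generated Binomial variates by a fixed number of real operations, and Devroye~\cite{Dev} did so for log-concave densities. These last two methods remove the rejection loop but work with real numbers. The standard way to evaluate one elementary function to $\beta=L+\lambda$ bits takes $O(\log\beta)$ multiplications of $\beta$-bit numbers~\cite{Bre}, which gives $O(\beta\log^2\beta)$ gates.

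Circuits for noise generation have been studied since Dwork et al.~\cite{DKMMN}. Champion, shelat and Ullman~\cite{CSU} generate biased coins with logarithmic amortized overhead, and Wei et al.~\cite{Wei} construct discrete Gaussian samplers for multiparty computation. We know of no earlier bound linear in $L+\lambda$ for any of our three distributions, even with fixed parameters.

Finally, the general conversion of Turing machines into circuits~\cite{PF} loses a logarithmic factor. Vit\'anyi~\cite{Vit} showed that counter machines can be made oblivious with no such loss, and Holmgren and Rothblum~\cite{HR} gave linear-size circuits for many simultaneous lookups in a fixed string. Theorem~\ref{thm:sim} also covers registers that the machine copies and rewrites adaptively.

\section{Probe Machines as a Sampling Framework}\label{sec:probe}

A \emph{probe machine} has a finite control, a fixed number of counters holding nonnegative integers, and a fixed number $r$ of registers. It also has a read-only integer parameter $s\ge0$. A register $X$ is an infinite bit string and represents the number $\sum_{g\ge1}X[g]2^{-g}$. \emph{Column $g$} consists of the $g$-th bits of all registers.

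An \emph{edit} is a rule that specifies each new bit of a column as $0$, $1$, one of the $r$ old bits, or one of $r$ fresh fair bits. When an edit is applied to several columns, each receives its own fresh bits. There are finitely many edits. The composition of two edits has the same law as a single edit, since at most $r$ fresh bits survive.

A \emph{step} draws a fair bit and a \emph{depth} $G$, with $\Pr(G=g)=2^{-g}$ for $g\ge1$. The control sees the fair bit, column $G$, and which counters are zero. It also sees the digit $\lfloor2^{G-s}h\rfloor\bmod2$, where $h$ is the value of the first counter. It then changes its state, changes each counter by at most one, and chooses three edits. These are applied to the columns before $G$, to column $G$, and to the columns after $G$. A halted machine changes nothing. The \emph{cost} of a run is the sum of its depths.

\subsection{Simulation with Constant Overhead}

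\begin{theorem}\label{thm:sim}
Fix a probe machine. For every power of two $t$ there is a circuit of size $O(t)$ with the following property. Its inputs are $s\le t$, initial counter values at most $t$, and columns $1,\dots,t-1$. Its outputs are the state, the counters and columns $1,\dots,t-1$. Their joint law is exactly that obtained by stopping the machine just before the step that would bring the cost to $t$ or more.
\end{theorem}

\begin{proof}
\emph{Placing the steps.}
Take a bit string indexed by $0,\dots,t-1$, with a one at position $0$ and fair bits elsewhere. The distances between consecutive ones have the law of the depths of the steps to be simulated. Build a complete binary tree over the positions, and assign each step to the lowest common ancestor of the two ones that delimit it. Each node receives at most one step, and an in-order traversal visits the steps in time order.

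Let $I$ be a node with $u$ leaves, and let $D_I$ be the set of depths of the steps in its subtree. These depths sum to less than $u$. Hence the subtree has fewer than $u$ steps, and
\begin{equation}\label{eq:few}
|D_I|<\sqrt{2u}.
\end{equation}
A bottom-up pass computes, for each node, the relative positions of its first and last ones, the depth of its own step, and the sorted list $D_I$. Missing items are flagged, and lists are padded to their maximum length. The elements of $D_I$ split the other positive integers into $|D_I|+1$ intervals, possibly empty, which we call \emph{gaps}. The steps of the subtree read no column in a gap, and they apply the same edits to all columns of one gap.

\emph{The interface of a node.}
The subcircuit for $I$ receives a \emph{view} of the configuration before its steps. The view consists of:
\begin{itemize}
\item the state, and $\min(c,u)$ for each counter value $c$;
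\item column $g$, for each $g\in D_I$;
\item the function $e\mapsto\lfloor2^{g-s}(h+e)\rfloor\bmod2$ on the integers $|e|\le u$, for each $g\in D_I$.
\end{itemize}
Each of these functions is constant or changes value at equally spaced points. We describe it by its value at $-u$ and its first two change points, where they exist. This takes $O(\log u)$ bits, and the description on any subinterval can be computed from it in time polylogarithmic in $u$.

The subcircuit returns an \emph{update}: the new state, the net change of each counter, the new columns in $D_I$, and one edit for each gap. We maintain the following invariant, conditionally on all depths. Applying the update to the full configuration has the same law as executing the steps of the subtree.

\emph{The recursion.}
A leaf returns the trivial update. An internal node starts with the identity edit on each gap and processes its left child, its own step, and its right child in turn. Its own step, if it has one, can be executed from the view and the changes made so far.

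To process a child $I'$, the node extracts the child's view, using $D_{I'}\subseteq D_I$. At most $u/2$ steps of the subtree precede this call. So the net change $e$ of a counter satisfies $|e|\le u/2$, and
\[
\min(c+e,u/2)=\min\bigl(\min(c,u)+e,\,u/2\bigr).
\]
Likewise, the child's digit functions are shifted restrictions of the parent's. When the child returns, the node records the new state, counter changes and columns. It applies the appropriate gap edit to each column in $D_I\setminus D_{I'}$, using fresh bits. Each gap of $D_I$ lies in one gap of $D_{I'}$, and the node composes the two edits.

This procedure only postpones edits on columns that the subtree never reads. The choice of those edits is independent of the fresh bits of those columns, so the invariant follows by induction.

By~\eqref{eq:few}, the work at a node consists of merging sorted lists of $O(\sqrt u)$ entries, with polylogarithmic work per entry. The same holds for the bottom-up pass. A multitape Turing machine does this in time $\sqrt u\log^{O(1)}(2u)$, and by~\cite{PF} a circuit does it in size of the same form. The total size therefore satisfies
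\[
S(u)\le2S(u/2)+O\bigl(\sqrt u\log^{O(1)}(2u)\bigr),
\]
which gives $S(t)=O(t)$.

\emph{Input and output.}
Let $D$ be the set of depths at the root. It remains to fetch the columns in $D$ from the input and to apply the final update to all columns. The rest of the root's view costs polylogarithmic work per entry. The first $O(t^{2/3})$ columns can be handled in size $t^{2/3}\log^{O(1)}t$, again by~\cite{PF}.

Consider the columns in $[T,2T)$, where $T$ is a power of two and $t^{2/3}\le T<t$. Put $\nu=t/T$. Fewer than $\nu$ elements of $D$ lie in this range. Cut the range into $\nu^2$ equal blocks and mark the blocks that meet $D$. Use Batcher's network to move the marked blocks to the front, in their original order. The switches cost $O(T\log^2\nu)$ gates.

The marked blocks now lie within the first $T/\nu$ columns. Each required column can thus be selected with $O(T/\nu)$ gates, for a total of $O(T)$. For the update, regard a new column as an edit made of constants. The columns of the marked blocks learn their edits through $O(\nu)$ interval masks, also of total size $O(T)$. These edits are routed back through a reversed copy of the switches. Each unmarked block lies in a single gap and receives one edit. Every column then applies its edit with $O(1)$ gates.

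The marks, switch settings, addresses and block edits are computed from $D$ and the update in size $(\nu^2+\sqrt t)\log^{O(1)}t\le t^{2/3}\log^{O(1)}t$ per range. Finally, $\sum_T T\log^2(t/T)=O(t)$. \qed
\end{proof}

\subsection{Programming with Coins}

Call a routine \emph{fast} if its cost $C$ satisfies $\mathbb E\,e^{aC}\le A$ from every configuration in which it is called. Here $a>0$ and $A\ge1$ are absolute constants, independent of all inputs. A single step is fast.

\begin{lemma}\label{lem:fast}
Suppose a routine consists of a random number $N$ of calls to fast routines with constants $a,A$. Then for every integer $k\ge0$ and every $y$,
\[
\Pr(\mathrm{cost}\ge y)\le\Pr(N>k)+A^ke^{-ay}.
\]
In particular, the routine is fast if $N$ has an exponential tail with absolute constants.
\end{lemma}

\begin{proof}
By successive conditioning, the cost $C$ of the first $\min(N,k)$ calls satisfies $\mathbb E\,e^{aC}\le A^k$. Apply Markov's inequality. For the last claim, take $k=\lfloor\eta y\rfloor$ with $\eta$ a small constant. \qed
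\end{proof}

Our routines are nested to bounded depth, so a finite control can run them. Put $W=2^s$, and let $\intg(X)\in\{0,\dots,W-1\}$ be the integer formed by the first $s$ bits of $X$. One register always holds $s$ ones followed by zeros, so the control knows whether $G\le s$. The following routines are fast.

\begin{description}
\item[(R1)] If $X$ holds the number $a$, then reading $X[G]$ is an $a$-coin. Fast $a$- and $b$-coins give fast coins for $1-a$, $a/2$ and $ab$. If $a+b\ge1/4$, they also give one for $a/(a+b)$: repeatedly pick one of the two at random and flip it, and report which shows heads first. This is the Bernoulli race~\cite{DHKN}.

\item[(R2)] Let $x<W$ be either $\intg(X)$ or the value of the first counter. A fast $\alpha$-coin gives a fast $(x+\alpha)/W$-coin. If $G\le s$, return digit $G$ of $x/W$. Otherwise, which has probability $1/W$, flip the $\alpha$-coin.

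\item[(R3)] To \emph{redraw} $X$, keep its bits before $G$, complement bit $G$, and replace the later bits by fresh ones. The new string is uniform and independent of the past, since $G$ has the law of the first position where a uniform string differs from $X$. The new string is smaller than the old one exactly when the old bit $G$ was $1$. The value $\intg(X)$ decreases exactly when, in addition, $G\le s$. It is unchanged exactly when $G>s$.
\end{description}

\begin{lemma}\label{lem:product}
Let $c:\{0,\dots,W-1\}\to[0,1]$. Suppose there is a fast $c(\intg(X))$-coin that leaves $X$ unchanged. Let $j$ be $\intg(J)$, $\intg(J)+1$ or $W$, where $J$ is another register. Then there is a fast coin for
\[
\prod_{x=0}^{j-1}\Bigl(1-\frac{c(x)}W\Bigr).
\]
Also, a fast $a$-coin that does not use $X$ gives a fast $e^{-a}$-coin.
\end{lemma}

\begin{proof}
Put $x_0=j$. In round $i=1,2,\dots$, redraw $X$ and let $x_i=\intg(X)$. The round succeeds if $x_i<x_{i-1}$ and a $c(x_i)$-coin shows heads. Stop at the first failure, and return heads if the number of successes is even. For the first comparison, $X$ starts as a copy of $J$, or as all ones when $j=W$. In the last two cases of the statement, a tie in this first comparison counts as $x_1<x_0$.

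The probability of at least $i$ successes is
\[
E_i=\sum_{j>x_1>\dots>x_i\ge0}\ \prod_{l=1}^i\frac{c(x_l)}W\le\frac1{i!}.
\]
So the routine is fast, and heads has probability $\sum_i(-1)^iE_i$, which is the stated product. For the second claim, start from all ones, compare the full strings, and use the $a$-coin in every round. Then $E_i=a^i/i!$. \qed
\end{proof}

\section{Analysis of Binomial Sampling}\label{sec:bin}

\subsection{The Sampling Algorithms}

Set
\[
q=1-p,\qquad V=(n+1)pq,\qquad m=\lfloor(n+1)p\rfloor,\qquad f=(n+1)p-m.
\]
We use one probe machine when $V$ is large compared with $\lambda$ and another when it is not.

\subsubsection*{Large variance.}
Assume $V\ge16$. Choose $W=2^s$ with $V/8<W^2\le V/2$, so that $W\ge2$. The interval $[m-W^2,m+W^2)$ lies in the support of $\bin$. Define $(\alpha,p',q')=(1-f,p,q)$ on the \emph{right} side of $m$, and $(\alpha,p',q')=(f,q,p)$ on the \emph{left} side. On either side let
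\[
\rho(z)=\frac{V-p'z}{V+q'z}.
\]
From $\bin(k)/\bin(k-1)=(n+1-k)p/(kq)$ we get, for $0\le d<W^2$ and on the respective sides,
\begin{equation}\label{eq:ratio}
\frac{\bin(m+d)}{\bin(m)}=\prod_{i=0}^{d-1}\rho(i+\alpha),
\qquad
\frac{\bin(m-1-d)}{\bin(m)}=\prod_{i=0}^{d}\rho(i+\alpha).
\end{equation}

We split each factor into pieces to which Lemma~\ref{lem:product} applies. For integers $0\le x,h<W$, put $z_0=0$ and $z_{h+1}=hW+x+\alpha$, and define
\[
c_h(x)=W\Bigl(1-\frac{\rho(z_{h+1})}{\rho(z_h)}\Bigr),
\qquad
P_h(j)=\prod_{x=0}^{j-1}\Bigl(1-\frac{c_h(x)}W\Bigr).
\]
Since $\rho(0)=1$, telescoping gives
\begin{equation}\label{eq:tele}
\prod_{x=0}^{j-1}\rho(\kappa W+x+\alpha)=\prod_{h=0}^{\kappa}P_h(j)
\qquad(0\le\kappa<W,\ 0\le j\le W).
\end{equation}
Algorithm~\ref{alg:large} uses coins for the numbers $P_h(j)$. A rejection starts a new trial.

\begin{algorithm}[t]
\caption{One trial of the sampler for large variance}\label{alg:large}
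\DontPrintSemicolon
Choose a side with a fair bit\;
Flip the $P_0(W)$-coin of the opposite side, and reject on heads\;
Let $k$ count the heads of the $P_0(W)$-coin before its first tail; reject if $k$ reaches $W$\;
For each pair $1\le h\le\kappa<k$, flip a $P_h(W)$-coin; reject at the first tail\;
Fill $J$ with fresh bits, and let $j=\intg(J)$\;
Let $j'=j$ on the right side and $j'=j+1$ on the left side\;
For $h=0,\dots,k$, flip a $P_h(j')$-coin; reject at the first tail\;
Halt. The sample is $m+kW+j$ on the right and $m-1-kW-j$ on the left\;
\end{algorithm}

\subsubsection*{Small variance.}
By symmetry assume $0<p\le1/2$, the case $p=0$ being trivial. If $p>1/4$, count the heads among $n$ flips of a $p$-coin. Otherwise choose $W=2^s$ with $1/8<Wp\le1/4$, and put $a=Wp/q\le1/3$. Write $n=uW+j_0$ with $0\le j_0<W$. Return the sum of $u$ calls to $\mathsf{Block}(W)$ and one call to $\mathsf{Block}(j_0)$, as defined in Algorithm~\ref{alg:block}.

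\begin{algorithm}[t]
\caption{$\mathsf{Block}(j)$}\label{alg:block}
\DontPrintSemicolon
$k\gets0$, $x_0\gets j$\;
\While{an $a$-coin shows heads}{
$k\gets k+1$; draw $x_k$ uniformly from $\{0,\dots,W-1\}$\;
\lIf{$x_k\ge x_{k-1}$}{restart from line 1}
}
\Return $k$\;
\end{algorithm}

\subsection{Our Findings}

\begin{theorem}\label{thm:main}
For all $L\ge1$ and $2\le\lambda\le2^L$,
\[
\B(L,\lambda)=\Theta\bigl(\M_\lambda(L)+\lambda\bigr),
\]
with absolute constants. The upper bound holds for every $\lambda\ge2$.
\end{theorem}

In particular, $\B(L,\lambda)=\Theta(\M(L)+\lambda)$ for $2L<\lambda\le2^L$. The lower bound needs some restriction on $\lambda$, because a circuit of size $O(L2^L)$ can simulate all $n$ trials exactly.

\begin{corollary}\label{cor:fixed}
For every $n\ge1$, every real $p\in[0,1]$ and every $\lambda\ge2$, some circuit of size $O(\log n+\lambda)$ with only random inputs samples $\bin$ within statistical distance $2^{-\lambda}$.
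\end{corollary}

The upper bounds rest on one lemma for each machine.

\begin{lemma}\label{lem:large}
If $V\ge16$, then repeating Algorithm~\ref{alg:large} until it halts is a fast routine. Its sample has the law $\bin$ conditioned on $[m-W^2,m+W^2)$, which is within distance $2e^{-V/600}$ of $\bin$.
\end{lemma}

\begin{lemma}\label{lem:small}
The sampler for small variance has exactly the law $\bin$. It consists of at most $16V+1$ calls to fast routines.
\end{lemma}

\subsection{Detailed Technical Analysis}

We first deduce the theorem and the corollary from the two lemmas.

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{Upper bound.}
Let $t$ be the least power of two above $C(L+\lambda)$, where $C$ is a large constant. Apply Theorem~\ref{thm:sim} to both machines. Use the result of the first if $V\ge600(\lambda+3)$, and the result of the second otherwise.

The first machine needs $s$ and registers holding the mask, $p$, $f$ and $V/(8W^2)-1/4$. It also needs a counter that starts at $W$, to detect $k=W$. We start this counter at $\min(W,t)$, which makes no difference during fewer than $t$ steps. The second machine needs $s$ and registers holding the mask, $p$, $Wp$, $q-Wp$ and $j_0/W$. Its loop counter starts at a value of at most $16V\le t$.

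All these numbers have $O(L)$ digits. They are obtained by a constant number of products, shifts and linear-size operations, and no division occurs. One more shift recovers $kW+j$ from $k<W$ and the first $L$ bits of $J$. By Section~\ref{sec:mult}, the whole circuit has size $O(\M_\lambda(L)+t)=O(\M_\lambda(L)+\lambda)$.

There are three sources of error. The multipliers fail with probability at most $2^{-\lambda-2}$. The conditioning in Lemma~\ref{lem:large} contributes at most $2e^{-\lambda-3}\le2^{-\lambda-2}$. By Lemmas~\ref{lem:fast}, \ref{lem:large} and~\ref{lem:small}, the selected machine has cost $t$ or more with probability $e^{O(\lambda)-\Omega(t)}$. This is at most $2^{-\lambda-2}$ when $C$ is large. The total is below $2^{-\lambda}$.

\emph{Lower bound from multiplication.}
Take a sampler of size $S=\B(L,\lambda)\ge2L$. We may assume that $L$ exceeds a constant. Let $\ell=\lfloor L/5\rfloor$. Given integers $0\le x,y<2^\ell$, set
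\[
n=x2^{L-\ell},\qquad p=y2^{-\ell},\qquad\text{so that}\qquad np=xy\,2^{L-2\ell}.
\]
For $K\sim\bin$, Hoeffding's inequality gives
\[
\Pr\bigl(|K-np|\ge2^{L-2\ell-1}\bigr)\le2\exp\bigl(-2^{L-4\ell-1}\bigr)\le2^{-2L-3}.
\]
Put $\lambda'=\min(\lambda,2L+1)$. Rounding the sampler's output to the nearest multiple of $2^{L-2\ell}$ therefore computes $xy$ with error probability at most $\frac542^{-\lambda'}\le\frac5{16}$. An $L$-bit product is a sum of $36$ shifted $\ell$-bit products. Majority voting reduces their total error probability to $2^{-\lambda'}$ at a constant factor in size. Hence $\M_\lambda(L)=\M_{\lambda'}(L)=O(S)$.

\emph{Lower bound from accuracy.}
Let $\lambda\ge3$, $n=2^L-1$ and $p=2^{-L}$. Then $\bin(0)\ge1/e>2^{1-\lambda}$, while $\bin(n)=2^{-Ln}\le2^{1-\lambda}$. Also $\bin(k+1)\ge2^{-2L}\bin(k)$ for $k<n$. So the last $k$ with $\bin(k)\ge2^{1-\lambda}$ satisfies $\bin(k)\le2^{2L+1-\lambda}$.

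The sampler outputs this $k$ with a probability that is positive and at most $2^{2L+2-\lambda}$. If it has $R$ random inputs, this probability is a multiple of $2^{-R}$. Thus $S\ge2L+R\ge\lambda-2$. Together with $S\ge2$, this gives $S\ge\lambda/2$ throughout the stated range. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:fixed}]
The case $p=1$ is trivial. Otherwise let $L=\lceil\log_2(n+1)\rceil+\lambda+1$ and truncate $p$ to $L$ digits. Coupling the $n$ trials shows that this changes the law by at most $n2^{-L}\le2^{-\lambda-1}$. Use the construction above with accuracy $\lambda+1$. The inputs of the machines are now constants and the final shift is a fixed wiring. So no multiplier is needed, and the size is $O(L+\lambda)$. \qed
\end{proof}

\subsubsection*{The sampler for large variance.}

\begin{proof}[of Lemma~\ref{lem:large}]
\emph{The coins.}
Put $\gamma=2W^2/V\in(1/4,1]$. A race between $1/4$ and $V/(8W^2)-1/4$ is a fast $\gamma$-coin. Since $p'+q'=1$,
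\[
1-\frac{\rho(z')}{\rho(z)}=\frac{(z'-z)V}{(V-p'z)(V+q'z')}.
\]
It follows that
\begin{equation}\label{eq:coin}
c_h(x)=\frac{z_{h+1}-z_h}{W}\cdot\gamma\cdot
\frac1{2-p'\gamma\,z_h/W^2}\cdot
\frac1{1+\frac12q'\gamma\,z_{h+1}/W^2}.
\end{equation}
The first factor is $1$ for $h\ge1$ and $(x+\alpha)/W$ for $h=0$. Keep $h$ in the first counter and let $x=\intg(X)$. Two applications of (R2) give a fast coin for
\[
\frac{z_{h+1}}{W^2}=\frac{h+(x+\alpha)/W}{W}\in[0,1].
\]
For $h\ge1$, a temporary decrement of the counter gives a coin for $z_h/W^2$. The last two factors of~\eqref{eq:coin} have the forms $1/(1+(1-y))$ and $1/(1+y)$, where $y$ has a fast coin. So both are races. Hence $c_h(x)$ has a fast coin, and by Lemma~\ref{lem:product} so does $P_h(j)$.

The last three factors of~\eqref{eq:coin} are at least $1/4$, $1/2$ and $2/3$. Therefore $c_h(x)\ge1/12$ for $h\ge1$, and $c_0(x)\ge x/(12W)$. Since also $c_0(x)\le1$ and $W\ge2$,
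\begin{equation}\label{eq:bounds}
P_h(W)\le e^{-1/12}\ \ (h\ge1),\qquad P_0(W)\le e^{-1/48},\qquad P_0(j)\ge\tfrac14.
\end{equation}

\emph{The law.}
Let $\theta_R$ and $\theta_L$ be the values of $P_0(W)$ on the two sides. A trial halts with a given side and given $k,j<W$ with probability
\[
\frac{(1-\theta_R)(1-\theta_L)}{2W}\cdot P_0(W)^k\prod_{1\le h\le\kappa<k}P_h(W)\ \prod_{h=0}^kP_h(j').
\]
By~\eqref{eq:tele} and~\eqref{eq:ratio}, the expression after the first fraction equals $\bin(y)/\bin(m)$, where $y$ is the corresponding sample. Each $y\in[m-W^2,m+W^2)$ arises exactly once. This gives the stated conditional law.

Since $|m-np|\le1$, a value outside this interval is at distance at least $W^2-1\ge V/16$ from $np$. The variance is at most $V$, so Bernstein's inequality bounds the omitted mass by
\[
2\exp\Bigl(-\frac{(V/16)^2}{2(V+V/48)}\Bigr)\le2e^{-V/600}.
\]

\emph{The cost.}
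By~\eqref{eq:bounds}, both $k$ and the number $N$ of flips in line~4 have exponential tails. A loop index is stored in two counters, holding its value and its distance to the end of the loop. Rewinding an inner loop costs a constant number of steps per flip just made, and restoring the counters after a trial costs $O(k+1)$ steps. So a trial makes $O(1+k+N)$ fast calls and is fast by Lemma~\ref{lem:fast}.

The outcomes on the right side with $k=0$ already show that a trial halts with probability at least $(1-e^{-1/48})^2/8$. The number of trials therefore has an exponential tail, and Lemma~\ref{lem:fast} applies once more. \qed
\end{proof}

\subsubsection*{The sampler for small variance.}

\begin{proof}[of Lemma~\ref{lem:small}]
If $1/4<p\le1/2$, then $n\le8V$ and the claim is clear. Otherwise, a race between $Wp$ and $q-Wp$ is a fast $a$-coin. The comparisons in $\mathsf{Block}(j)$ are made as in Lemma~\ref{lem:product}. One attempt returns $k$ with probability
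\[
(1-a)\,a^k\binom jkW^{-k}=(1-a)\binom jk\Bigl(\frac pq\Bigr)^k.
\]
This is proportional to $\mathsf b_{j,p}(k)$, so $\mathsf{Block}(j)$ has the law $\mathsf b_{j,p}$. The sum of the independent blocks has the law $\bin$.

An attempt has a length with an exponential tail, and it succeeds with probability at least $1-a\ge2/3$. Hence a call is fast, including the addition of its result to the total. Finally, $u\le n/W\le8np\le16V$. \qed
\end{proof}

\section{Case Study: Poisson and Discrete Gaussian Noise}\label{sec:case}

The discrete Gaussian with centre $\mu$ and parameter $\sigma^2$ gives each integer $y$ a probability proportional to $\exp(-(y-\mu)^2/(2\sigma^2))$. It is a standard noise distribution in differential privacy~\cite{CKS,Wei}.

\begin{theorem}\label{thm:other}
Consider the Poisson distribution with mean $V$, or the discrete Gaussian with parameters $\mu$ and $\sigma^2\ge1$. Suppose the parameters have at most $L$ binary digits on each side of the point. A circuit of size $O(\M_\lambda(L)+\lambda)$ that takes the parameters as inputs samples the distribution within statistical distance $2^{-\lambda}$. For fixed parameters, size $O(L+\lambda)$ suffices.
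\end{theorem}

\begin{proof}
\emph{Poisson.}
For large $V$, take $m=\lfloor V\rfloor$, $f=V-m$ and $(p,q)=(0,1)$. The Poisson probabilities satisfy~\eqref{eq:ratio} and Bernstein's inequality, so the proof of Lemma~\ref{lem:large} applies unchanged.

For small $V$, write $V$ as a sum of $\lfloor4V\rfloor$ terms equal to $1/4$ and one smaller term. For each term $a$, run Algorithm~\ref{alg:block} with real uniform variables and $x_0=1$, as in~\cite{FPS}. An attempt returns $k$ with probability $(1-a)a^k/k!$. So each call is fast and has the Poisson law with mean $a$.

\emph{Gaussian.}
We implement Karney's scheme~\cite{Kar} on a probe machine. Choose $W=2^s$ with $\sigma^2/2<W^2\le2\sigma^2$, and put $\gamma=W^2/(2\sigma^2)\in(1/4,1]$. A race between $1/4$ and $\sigma^2/(2W^2)-1/4$ is a fast $\gamma$-coin. Let $m=\lfloor\mu\rfloor$ and $f=\mu-m$.

A trial chooses a side with a fair bit, with $\alpha=1-f$ on the right and $\alpha=f$ on the left. It lets $k$ count the heads of an $e^{-\gamma}$-coin before the first tail, and draws $j=\intg(J)$ uniformly. Put $\xi=(j+\alpha)/W$, which has a fast coin by (R2). The trial then flips $k(k-1)$ coins for $e^{-\gamma}$, followed by $2k$ coins for $e^{-\gamma\xi}$ and one for $e^{-\gamma\xi^2}$. It rejects at the first tail. Otherwise the sample is $y=m+1+kW+j$ on the right and $y=m-kW-j$ on the left.

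In both cases $|y-\mu|=W(k+\xi)$. A trial therefore returns $y$ with probability
\[
\frac{1-e^{-\gamma}}{2W}\,e^{-\gamma(k+\xi)^2}
=\frac{1-e^{-\gamma}}{2W}\,e^{-(y-\mu)^2/(2\sigma^2)},
\]
so the law is exact. All the coins are fast by Lemma~\ref{lem:product}. The number of flips in a trial has an exponential tail, because $e^{-\gamma}\le e^{-1/4}$. A trial succeeds with probability at least $(1-e^{-1/4})/e$. Hence the sampler is fast.

For both distributions, the circuit is assembled as in Theorem~\ref{thm:main} and Corollary~\ref{cor:fixed}, with $t=O(L+\lambda)$. The final shift involves $O(L+\log t)$ digits. If $\log t>L$, schoolbook multiplication performs it in size $O(\log^2t)=O(t)$. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

We determined the circuit complexity of Binomial sampling up to a constant factor, relative to that of multiplication. The requested statistical distance contributes an additive term $\Theta(\log(1/\delta))$. In the framework of~\cite{SCM}, an application that makes at most $Q$ calls within a total error budget $\delta$ can take $\lambda=2+\lceil\log_2(Q/\delta)\rceil$. It then never exhausts its budget and needs no assumption about rounding errors. As long as $\log(Q/\delta)=O(L)$, each call costs no more than a constant number of $L$-bit multiplications.

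\paragraph*{Limitations and Future Work.}
The bounds are asymptotic. The constant in Theorem~\ref{thm:sim} is large, and we have not implemented the circuits. The simulation is sequential, so its depth may be linear, and we do not know whether linear size and logarithmic depth can be achieved together. It is also open whether a batch of samples can share a single additive term $O(\lambda)$.

\end{document}
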